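# Continuation Is Optimal among Symmetric Algorithms for Nonsmooth Regularized Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing with continuation minimizes a regularized hinge or absolute loss at the rate $O(1/T^2)$ on strongly convex problems and $O(1/T)$ on general convex ones. It escapes the black-box lower bounds by using the form of the loss. Oracle bounds do not tell us whether a method with full access to the data can be faster still. In this paper, we show that it cannot, provided that it treats all samples alike and all features alike. We model such a method as a symmetric circuit with arbitrary gates, which covers accelerated gradient, Newton and interior-point methods as well as permutation-equivariant learned solvers. Every such circuit of polynomial size and depth $T$ has worst-case error $\Omega(1/T^2)$ on strongly convex problems and $\Omega(1/T)$ on general convex ones. Nearly exponential size saves at most a logarithmic factor in depth. We also show that acceleration is optimal for the smoothed subproblems. The bounds use no oracle and no complexity-theoretic assumption.

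## Introduction

Many learning problems ask for the minimizer of an average loss plus a regularizer. In support vector machines and robust regression with an $\ell_1$ or elastic-net penalty, neither term is differentiable. Methods that see only subgradients then have error of order $1/\sqrt T$ after $T$ iterations, or $1/T$ under strong convexity. These rates cannot be improved within that model (Nemirovsky and Yudin 1983).

Nesterov (2005) got around this limit by building a smooth approximation from the explicit form of the loss. Zheng, Zhang, and Kwok (2016) solve a sequence of such approximations with decreasing smoothing. With an accelerated solver in each stage, their continuation algorithm (CNS) attains $O(1/T^2)$ on strongly convex problems and $O(1/T)$ on general convex ones; see also Allen-Zhu and Hazan (2016). They note that the black-box lower bound does not apply to their setting. This raises the question of whether further use of the problem's structure can give a further speedup.

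Oracle lower bounds cannot answer this question. Such bounds are known for matrix-vector products (Nemirovsky 1992; Ouyang and Xu 2021; Dereziński, Epperly, and Meyer 2026), proximal oracles (Woodworth and Srebro 2016), higher-order oracles (Arjevani, Shamir, and Shiff 2019) and parallel queries (Diakonikolas and Guzmán 2019; Bubeck et al. 2019). However, they all work by withholding part of the input. A solver that holds the training set can form Gram matrices, invert Hessians and reweight samples. One linear solve disposes of the usual quadratic hard instances.

Hardness results that allow full access to the input, such as those for linear programming by Kalai, Raz, and Regev (2016) and Kyng, Wang, and Zhang (2020), rest on unproved hypotheses. Some hypothesis or restriction is unavoidable at present, since a polynomial depth lower bound for all polynomial-size Boolean circuits would separate P from NC.

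In this paper, we use a restriction that batch solvers usually satisfy by design: the computation makes no use of the order in which samples and features are listed. Otherwise the algorithm is free. It may read all the data at every step, use unlimited precision and run nearly exponentially many processors. We prove that the rates of CNS are optimal in this class, up to constants for polynomial size and up to logarithms for nearly exponential size. To our knowledge, these are the first unconditional lower bounds that match the smoothing rates for algorithms with this kind of access.

**Notation.** $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual vector norms, and $\|Z\|_2$ is the spectral norm of a matrix $Z$. We write $(s)_+=\max(s,0)$. $S_n$ is the group of permutations of $n$ objects, and $\mathbb F_2$ is the field with two elements.

## Related Work

Given samples $(z_i,y_i)$ with $z_i\in\mathbb R^d$, consider

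$$\min_x\; P(x)=\frac1n\sum_{i=1}^n f_i(x)+r(x),\qquad r(x)=\nu\|x\|_1+\frac\mu2\|x\|_2^2, \tag{1}$$

with optimal value $P^*$. Here $f_i$ is the absolute loss $|z_i^Tx-y_i|$ or the hinge loss $(1-y_iz_i^Tx)_+$. Smoothing with parameter $\gamma$ turns $|s|$ into the Huber loss, which equals $s^2/(2\gamma)$ for $|s|\le\gamma$ and $|s|-\gamma/2$ otherwise.

Let $Z$ be the matrix with rows $z_i^T$. We call the data *normalized* if $\|Z\|_2^2\le n$, as holds after whitening. The smoothed average loss then has a $(1/\gamma)$-Lipschitz gradient. Accelerated proximal gradient (APG) reduces the error of the smoothed problem by a factor $\rho$ in $O(\sqrt\kappa\log(2/\rho))$ iterations, where $\kappa=1/(\gamma\mu)$. CNS with APG has error $O(1/(\mu T^2))$ if $\mu>0$, and $O(R/T)$ if some minimizer has norm at most $R$.

Symmetric circuits were developed in finite model theory (Anderson and Dawar 2017; Dawar and Wilsenach 2020). They can solve linear programs exactly in polynomial size (Anderson, Dawar, and Holm 2015). Symmetry therefore does not prevent solving (1), and our question is how much depth it takes. We use one standard result from this area.

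**Fact 1** (Dixon and Mortimer 1996, Theorem 5.2B; see also Atserias, Dawar, and Ochremiak 2021). *Let $s>8$ and $1\le k\le s/4$. For every subgroup of $S_s$ of index less than $\binom sk$, there is a set of fewer than $k$ points such that the subgroup contains all even permutations fixing these points.*

Our proof also draws on the following ideas.

- Hiding signs behind local parity symmetries is due to Cai, Fürer, and Immerman (1992). Berkholz and Nordström (2016) used layered parity systems to bound the number of Weisfeiler–Leman rounds from below.
- Our induction over gates is a form of the bijective game of Hella (1996). The closure argument is of a kind common in proof complexity (Alekhnovich, Hirsch, and Itsykson 2005).
- The basic block uses a bent function (Rothaus 1976) to obtain two incoherent bases, as in sparse decomposition (Donoho and Huo 2001). The layered layout resembles spatially coupled codes (Kudekar, Richardson, and Urbanke 2011).
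- The final estimates are chain calculations in the style of Nesterov (2004).

The new step is to embed a layered parity system in a normalized risk minimization problem whose conditioning is that of a one-dimensional chain of the same length.

## Lower Bounds for Symmetric Algorithms

**Definition 1.** Fix $n$ and $d$. An *algorithm* is a finite directed acyclic graph. Its nodes are called gates, and its arcs are wires that carry tags.

- There is one input gate, with no incoming wires, for each $z_{ij}$ and each $y_i$.
- Every other gate has an operation. This is an arbitrary function of the multiset of pairs (tag, value) arriving on its wires.
- Output gates $o_1,\dots,o_d$ take real values, which form the output $\hat x$.

The *size* is the number of gates, and the *depth* is the length of the longest path. The algorithm is *symmetric* if $S_n\times S_d$ acts on the gates, preserving wires, tags and operations, in such a way that $(\pi,\tau)$ sends the gates $z_{ij},y_i,o_j$ to $z_{\pi(i)\tau(j)},y_{\pi(i)},o_{\tau(j)}$.

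Depth counts sequential steps. Values may be arbitrary objects, operations need not be computable, and the algorithm may depend on all the parameters of the problem. Graph neural networks and attention networks without positional encodings fit this definition. The following Proposition shows that the usual numerical operations fit it too. All proofs are in the Appendix.

**Proposition 1.** *A symmetric algorithm can perform*

1. *one APG iteration on a smoothed version of (1), with constant depth and $O(nd)$ gates;*
2. *the map $K\mapsto\phi(K)$, with depth $O(\log(n+d))$ and polynomially many gates. Here $K=K^T$ is a computed matrix indexed by samples or by features, and $\phi:\mathbb R\to\mathbb R$ is any function, applied to the eigenvalues.*

Thus $T$ iterations of CNS with APG have depth $O(T)$. Part 2 gives inverses, pseudo-inverses and spectral projections. A Newton, interior-point or reweighted least-squares step therefore has logarithmic depth.

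For integers $T\ge1$ and $k\ge2$, a *$(T,k)$-algorithm* is a symmetric algorithm of depth at most $T$ and size less than $\binom dk$. Throughout, let

$$\Delta=1+\lfloor\log_{8/7}(14k)\rfloor,\qquad H=T\Delta+8=\Theta(T\log k). \tag{2}$$

All data sets below have $d\le n\le4d$. In each result, a single data set works for all $(T,k)$-algorithms.

### Strongly Convex Objectives

**Theorem 1.** *Let the loss be the absolute or the hinge loss. Let $0<\mu\le1/16$ and $T\ge1/\mu$. There is a normalized data set with $d=\Theta(kH^{11})$ such that, for every $0\le\nu\le1/(64H\sqrt n)$, every $(T,k)$-algorithm has*

$$P(\hat x)-P^*\ge\frac1{1024\,\mu H^2}.$$

For fixed $k$, this matches the $O(1/(\mu T^2))$ rate of CNS. It covers both the elastic net and, with $\nu=0$, the ordinary support vector machine.

The difficulty does not come from correlated features. In the regression data set, the nonzero eigenvalues of $Z^TZ/n$ are $1$ and $1/2$, so least squares on the same data is easy.

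Instead, the data form a chain of $H$ layers. Since the loss grows only linearly, a few large residuals cost almost nothing, and the remaining residuals pull each layer towards the previous one. Every feature is paired with its negative. Which of the two should get positive weight is decided by parity relations that start in the first layer. We show that one step of a symmetric algorithm extends this knowledge by only $O(\log k)$ layers. Beyond that point, paired features receive equal weights and cancel.

### General Convex Objectives

**Theorem 2.** *Let the loss be the absolute or the hinge loss, and let $\mu=0$. There is a normalized data set with $d=\Theta(kH^{11})$ such that, for every $0\le\nu\le1/(64H\sqrt n)$, some minimizer has $\|x^*\|_2\le2$ and every $(T,k)$-algorithm has*

$$P(\hat x)-P^*\ge\frac1{16H}.$$

For fixed $k$, this matches the $O(1/T)$ rate of CNS. Since $H$ depends only logarithmically on $k$, extra processors help very little.

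**Corollary 1.** *Fix an integer $c\ge1$ and $\eta\in(0,1)$. For large $T$, the following hold in the settings of Theorems 1 and 2, on data sets of size polynomial in $T$.*

1. *Symmetric algorithms of depth $T$ and size at most $(ndT)^c$ have errors $\Omega(1/(\mu T^2))$ and $\Omega(1/T)$, respectively.*
2. *Symmetric algorithms of depth $T$ and size at most $2^{d^{1-\eta}}$ have errors $\Omega(1/(\mu T^2\log^2T))$ and $\Omega(1/(T\log T))$, respectively.*

Together with Proposition 1, part 1 shows that $T$ Newton or interior-point steps cannot guarantee a dimension-free error $o(1/(T\log T))$ on general convex problems.

The size limit in part 2 is close to the best possible. With one gate for each ordering of the samples and features, a symmetric algorithm of size $2^{O(d\log d)}$ finds the minimum-norm minimizer in depth two.

Part 2 also covers mini-batch methods. Suppose that an algorithm makes $Q$ independent uniform draws of samples or features. We represent each draw by indicator inputs, one per index, which the group permutes along with the indices.

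**Proposition 2.** *Given a symmetric algorithm with $Q$ draws, depth $T$ and size $W$, there is a deterministic symmetric algorithm of depth at most $T+1$ and size at most $\max(n,d)^QW+d$ whose error is at most the expected error of the first.*

Hence, for any fixed $\eta>0$, the bounds in part 2 hold in expectation for polynomial-size methods that draw up to $n^{1-\eta}$ indices in total. Such methods may also compute full gradients or Hessians at every step.

### Smoothed Objectives

One might hope for a stage solver that is faster than APG. The same construction rules this out.

**Theorem 3.** *Let the loss be the Huber loss with $\gamma=1$, and let $\nu=0$.*

1. *For $\mu=1/\kappa$ with $\kappa\ge1$, there is a normalized data set, of size polynomial in $k$, $H$ and $\exp(H/\sqrt\kappa)$, on which every $(T,k)$-algorithm has*
$$P(\hat x)-P^*\ge\tfrac14\exp(-4H/\sqrt\kappa)\,\big(P(0)-P^*\big).$$
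2. *For $\mu=0$, there is a normalized data set, of size polynomial in $k$ and $H$, on which some minimizer has $\|x^*\|_2\le2$ and every $(T,k)$-algorithm has $P(\hat x)-P^*\ge1/(8H^2)$.*

Part 1 shows that both factors in the $\sqrt\kappa\log(1/\rho)$ cost of an accelerated stage are needed. Table 1 collects the results.

*Table 1: Optimal worst-case error of polynomial-size symmetric algorithms of depth $T$ on normalized data. In the general convex rows, a minimizer has bounded norm. The third row gives relative error.*

| loss | strongly convex | optimal error | attained by | lower bound |
|---|---|---|---|---|
| hinge, absolute | yes | $\Theta(1/(\mu T^2))$ | CNS | Theorem 1 |
| hinge, absolute | no | $\Theta(1/T)$ | CNS | Theorem 2 |
| Huber | yes | $\exp(-\Theta(T/\sqrt\kappa))$ | APG | Theorem 3 |
| Huber | no | $\Theta(1/T^2)$ | APG | Theorem 3 |

## Conclusion

In this paper, we proved that the rates of smoothing with continuation are optimal among symmetric algorithms with full access to the data. The same holds for the accelerated solver used in each stage. The bounds are unconditional, and are tight up to constants for polynomial size.

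The results have three limits.

- They count sequential steps rather than arithmetic operations.
- They require symmetry. They do not cover methods that use the order of the indices, or enough randomness to tell all indices apart. Such a method could solve the parity relations in our data by elimination over $\mathbb F_2$.
- They normalize the spectral norm of the data. Under the stronger condition $\|z_i\|_2\le1$ for all $i$, faster parallel rates are known for related problems (Karmarkar, O'Carroll, and Sidford 2026), and we make no claim of tightness there.

## Appendix: Proofs

### The Data Sets

The construction has two free parameters: a real number $b$, and $B=4^m$ with $m\ge2$. Let $M=2^{14}kH^2B^3$ and $N=4BHM$.

There are $H$ *layers*, each with $M$ *blocks*. Let $V=\mathbb F_2^{2m}$ and $q(v)=\sum_{i=1}^m v_iv_{m+i}$. Every block has $2B$ *ports*, identified with the points of $V\times\mathbb F_2$. We call $(v,q(v))$ the in-port $v$, and $(v,q(v)+1)$ the out-port $v$.

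One *edge* leaves each out-port. It has *level* $t$ if it leaves layer $t$. For $t<H$ and $v\in V$, choose a permutation $\chi_{t,v}\in S_M$. The edge leaving out-port $v$ of block $j$ in layer $t$ enters in-port $v$ of block $\chi_{t,v}(j)$ in layer $t+1$. Edges of level $H$ enter no block. For a set $X$ of blocks, $E(X)$ is the number of edges joining two blocks of $X$, counting parallel edges separately.

**Lemma 1.** *The permutations can be chosen so that $E(X)\le\frac32|X|$ whenever $|X|\le28k$.*

*Proof.* Choose them independently and uniformly. Fix $1\le s\le28k$ and let $j=\lfloor3s/2\rfloor+1$. A set of $s$ blocks has $sB$ out-ports. Any $j$ given out-ports all lead into the set with probability at most $(s/M)^j$. Since $2Bs/M\le1$, the probability that some set of size $s$ violates the bound is at most

$$\binom{HM}{s}\binom{sB}{j}\Big(\frac sM\Big)^j\le\Big(\frac{3HM}s\Big)^s\Big(\frac{2Bs}M\Big)^{3s/2}=\Big(\frac{72H^2B^3s}M\Big)^{s/2}\le8^{-s/2}.$$

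The sum over $s\ge1$ is less than one. ∎

Fix such permutations. Let $\mathcal A$ be the additive group of the $4B$ affine functions from $V\times\mathbb F_2$ to $\mathbb F_2$.

**Regression data.** There is one sample $(\beta,\varphi)$ for each block $\beta$ and each $\varphi\in\mathcal A$. There is one feature $(e,\sigma)$ for each edge $e$ and each $\sigma\in\mathbb F_2$. Thus $n=N$ and $d=N/2$. Set

$$z_{(\beta,\varphi),(e,\sigma)}=\frac{\sqrt N}{4\sqrt B}\,(-1)^{\varphi(p)+\sigma}$$

if $e$ is attached to port $p$ of $\beta$, and zero if $e$ is not attached to $\beta$. For $\beta$ in layer 1, set

$$y_{(\beta,\varphi)}=-\frac b{\sqrt B}\sum_{\text{in-ports }p}(-1)^{\varphi(p)}.$$

All other labels are zero.

Given $x$, let $w_e=\frac{\sqrt N}4(x_{e,0}-x_{e,1})$. For a port $p$ of a given block, let $w_p=w_e$, where $e$ is the attached edge. For the in-ports of layer 1, let $w_p=b$. The residual $\xi=Zx-y$ is then

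$$\xi_{\beta,\varphi}=\frac1{\sqrt B}\sum_{\text{ports }p\text{ of }\beta}(-1)^{\varphi(p)}w_p. \tag{3}$$

Let $a(x)=(a_1,\dots,a_H)$, where $a_t$ is the mean of $w_e$ over the edges of level $t$. Conversely, the *lift* of $a\in\mathbb R^H$ is the point with $x_{e,\sigma}=(-1)^\sigma\,2a_t/\sqrt N$ for edges of level $t$. It has $w_e=a_t$ on level $t$.

For an even convex function $\ell$ with $\ell(0)=0$, put $a_0=b$ and define

$$h_\ell(b,a)=\frac1{2H}\sum_{t=1}^H\Big[\ell(a_{t-1}-a_t)+\frac1B\,\ell\big(\sqrt B\,(a_{t-1}+a_t)\big)\Big],$$

$$h_r(a)=\frac1H\sum_{t=1}^H\big(\nu\sqrt N\,|a_t|+\mu a_t^2\big).$$

**Lemma 2.** *The regression data are normalized, and $\|y\|_2^2=Nb^2/H$. There is a fixed set $I$ of at most $17N/32$ samples such that, for all $x$,*

$$\frac1N\sum_{i\in I}\ell(\xi_i)\ge h_\ell(b,a(x)),\qquad r(x)\ge h_r(a(x)).$$

*If $x$ is a lift, both are equalities and $\xi_i=0$ for $i\notin I$.*

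*Proof.* The sum $\sum_{\varphi\in\mathcal A}(-1)^{\varphi(p)+\varphi(p')}$ is $4B$ if $p=p'$ and zero otherwise. This gives $\|y\|_2^2=4BMb^2=Nb^2/H$. Each edge is attached to at most two blocks, so it also gives

$$\|Zx\|_2^2\le8\sum_ew_e^2\le N\|x\|_2^2.$$

We also have $\|x\|_1\ge\frac4{\sqrt N}\sum_e|w_e|$. Each level has $N/(4H)$ edges, so Jensen's inequality on each level yields $r(x)\ge h_r(a(x))$. Equality holds for lifts.

Write $\varphi(v,c)=u\cdot v+u_0c+u_1$. In each block, let $I$ contain the $2B$ samples with $u_0=1$ and the two samples with constant $\varphi$. This is a fraction $(2B+2)/(4B)\le17/32$ of the samples.

Fix a block. Let $w_v^{\rm in}$ and $w_v^{\rm out}$ be its port values, with means $A$ and $A'$. The two constant functions have residuals $\pm\sqrt B(A+A')$. For $u_0=1$, (3) becomes

$$\xi_\varphi=\frac1{\sqrt B}\sum_v(-1)^{u\cdot v+q(v)+u_1}\,(w_v^{\rm in}-w_v^{\rm out}).$$

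Let $\epsilon_\varphi=B^{-1/2}\sum_v(-1)^{u\cdot v+q(v)+u_1}$. The sum over the last $m$ coordinates of $v$ vanishes for all but one choice of the first $m$, so $\epsilon_\varphi=\pm1$. Summing over $u$ and $u_1$ gives

$$\frac1{2B}\sum_{\varphi:\,u_0=1}\epsilon_\varphi\xi_\varphi=A-A'.$$

As $\ell$ is even and convex, the samples of $I$ in this block have total loss at least

$$2B\,\ell(A-A')+2\,\ell\big(\sqrt B(A+A')\big).$$

Over the blocks of layer $t$, the means of $A$ and $A'$ are $a_{t-1}$ and $a_t$. Applying Jensen's inequality again and summing over $t$ proves the first inequality.

For a lift, $\xi_\varphi=\epsilon_\varphi(a_{t-1}-a_t)$ if $u_0=1$, and $\xi_\varphi=0$ if $u_0=0$ and $u\ne0$. This proves the last statement. ∎

**Classification data.** Add one feature, with weight $x_0$. For each regression sample $(z_i,y_i)$, take a sample with features $(z_i,1-y_i)$ and label $+1$. Add $N$ further samples with features $(0,1/2)$ and label $-1$. Thus $n=2N$ and $d=N/2+1$.

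**Lemma 3.** *Let $0<b\le1$ and $\nu+\mu\le11/128$. The classification data are normalized. With the hinge loss,*

$$P(x,x_0)\ge\tfrac34+\nu+\tfrac\mu2+\tfrac14h_{|\cdot|}(b,a(x))+h_r(a(x)),$$

*with equality when $x$ is a lift and $x_0=1$.*

*Proof.* Let $\xi=Zx-x_0y$, where $Z$ and $y$ are the regression data. This is the residual (3) with $b$ replaced by $bx_0$. Its entries come in opposite pairs, from $\varphi$ and $\varphi+1$.

The predictions on the two groups of samples are $x_0+\xi_i$ and $x_0/2$. Since $H\ge8$, their squares sum to

$$\|\xi\|_2^2+\tfrac54Nx_0^2\le2N\|x\|_2^2+\big(\tfrac{2b^2}H+\tfrac54\big)Nx_0^2\le2N(\|x\|_2^2+x_0^2).$$

So the data are normalized.

Let $\delta=1-x_0$. For every $s$, we have $(\delta-s)_++(\delta+s)_+=\delta+\max(|\delta|,|s|)$. The average hinge loss is therefore

$$\frac\delta4+\frac1{4N}\sum_i\max(|\delta|,|\xi_i|)+\frac12\Big(\frac{3-\delta}2\Big)_+\;\ge\;\frac34+\frac1{4N}\sum_i\max(|\delta|,|\xi_i|).$$

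Bound the maximum below by $|\xi_i|$ for $i\in I$, and by $|\delta|$ otherwise. By Lemma 2, the loss is at least

$$\tfrac34+\tfrac14h_{|\cdot|}(bx_0,a(x))+\tfrac{15}{128}|\delta|.$$

The function $h_{|\cdot|}$ is $(1/H)$-Lipschitz in its first argument, and $b/H\le1/8$. So the loss is at least $\frac34+\frac14h_{|\cdot|}(b,a(x))+\frac{11}{128}|\delta|$.

By convexity, the penalty on $x_0$ is at least $\nu+\frac\mu2-(\nu+\mu)|\delta|$. Adding this and $r(x)\ge h_r(a(x))$ gives the inequality. Every step is an equality when $\delta=0$ and $x$ is a lift. ∎

### Symmetric Algorithms Do Not Reach the Last Layer

This subsection applies to both data sets. A block $\beta$ *owns* the samples $(\beta,\varphi)$ and the features of the edges that leave it. The extra feature and the $N$ extra samples of the classification data have no owner.

A *shift* $\alpha$ assigns a function $\alpha_\beta\in\mathcal A$ to every block. Shifts form an abelian group, which acts on the indices by

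$$(\beta,\varphi)\mapsto(\beta,\varphi+\alpha_\beta),\qquad(e,\sigma)\mapsto(e,\sigma+\alpha_\beta(p)),$$

where $e$ leaves port $p$ of $\beta$. Indices with no owner are fixed.

Both permutations are even. On the samples of a block, a nonzero translation consists of $2B$ transpositions. On its features, the number of transpositions is the number of $v$ with $\alpha_\beta(v,q(v)+1)=1$. This number is even, because a polynomial of degree at most two in $2m\ge4$ variables sums to zero over $\mathbb F_2^{2m}$.

Through these permutations, shifts act on the gates of a symmetric algorithm. We write $\alpha g$ for the image of a gate $g$.

Let $X$ be a set of blocks. A shift is *consistent on $X$* if $\alpha_\beta(p)=\alpha_{\beta'}(p')$ whenever an edge joins port $p$ of $\beta\in X$ to port $p'$ of $\beta'\in X$. It is *$(X,s)$-admissible* if, in addition, it vanishes on the blocks of $X$ in layers $1,\dots,s$.

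Call $X$ *closed* if $|X|\le14k$ and

$$E(X\cup U)-E(X)\le\tfrac74|U|$$

for every set $U$ of at most $14k$ blocks disjoint from $X$.

**Lemma 4.** *Every set $X_0$ of at most $2k$ blocks lies in a closed set of size at most $7|X_0|$.*

*Proof.* Let $X$ maximize $E(X)-\frac74|X|$ over the supersets of $X_0$ of size at most $28k$. By Lemma 1,

$$-\tfrac14|X|\ge E(X)-\tfrac74|X|\ge-\tfrac74|X_0|.$$

So $|X|\le7|X_0|\le14k$. Comparing $X$ with $X\cup U$ shows that $X$ is closed. ∎

**Lemma 5.** *Let $X$ be closed, $s>\Delta$, and let $\alpha$ be $(X,s)$-admissible. For every set $Y$ of at most $14k$ blocks, some $(X\cup Y,\,s-\Delta)$-admissible shift $\alpha'$ agrees with $\alpha$ on $X$.*

*Proof.* Start with $U=Y\setminus X$. As long as $U$ contains a block that lies in a layer above $s-\Delta$ and has at most three edges to $X\cup U$, delete that block from $U$. For the final $U$, let $U_j$ be its part in layers $j$ and above.

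If $j>s-\Delta$, every block of $U_j$ has at least four edges to $X\cup U$. Edges join consecutive layers, so all these edges end in $X\cup U_{j-1}$. As $X$ is closed,

$$4|U_j|\le2\big(E(X\cup U_{j-1})-E(X)\big)\le\tfrac72|U_{j-1}|.$$

Hence $14k\ge|U_{s-\Delta}|\ge(8/7)^\Delta|U_s|$. By (2), $(8/7)^\Delta>14k$, so $U_s$ is empty.

Thus $U$ lies in layers below $s$. Its neighbors in $X$ lie in layers at most $s$, where $\alpha$ vanishes. Setting $\alpha'=\alpha$ on $X$ and $\alpha'=0$ on $U$ is therefore consistent on $X\cup U$.

Now restore the deleted blocks in reverse order. Each has at most three edges to blocks that are already assigned, and these edges use distinct ports. Any three distinct points of a vector space over $\mathbb F_2$ are affinely independent. So some function in $\mathcal A$ takes the required values at these ports.

All restored blocks lie above layer $s-\Delta$, so the vanishing condition is preserved. Finally, set $\alpha'=0$ outside $X\cup Y$. ∎

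**Lemma 6.** *On either data set, the output of every $(T,k)$-algorithm has $a_H=0$.*

*Proof.* Say that a set $X$ of blocks *supports* a gate $g$ if every shift that vanishes on $X$ fixes $g$. Since shifts commute, such a set also supports every $\alpha g$.

*Step 1: every gate has a closed support.* The stabilizer of $g$ in $S_n\times\{1\}$ has index at most the size of the algorithm, which is less than $\binom dk\le\binom nk$. By Fact 1, it contains all even permutations that fix some set of fewer than $k$ samples pointwise. The same holds for features.

Shifts act by even permutations, so the at most $2k$ owners of these indices support $g$. By Lemma 4, they lie in a closed set, which also supports $g$.

*Step 2: admissible shifts preserve values.* Let $\operatorname{val}(g)$ be the value of $g$ on our data set, and let the depth of $g$ be the length of the longest path ending at $g$. We prove the following by induction on $t$.

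> If $g$ has depth at most $t$, $X$ is a closed support of $g$, and $\alpha$ is $(X,1+t\Delta)$-admissible, then $\operatorname{val}(\alpha g)=\operatorname{val}(g)$.

Suppose first that $g$ is an input gate. The shift equal to the constant function $1$ on one block, and zero elsewhere, moves every index owned by that block. So $X$ contains the owners of the indices of $g$.

Consider the entry $z_{(\beta',\varphi),(e,\sigma)}$, where $e$ leaves port $p$ of $\beta$. If $e$ is not attached to $\beta'$, the entry and its image are both zero. If $e$ is attached to port $p'$ of $\beta'$, the shift multiplies the entry by $(-1)^{\alpha_{\beta'}(p')+\alpha_\beta(p)}$. This factor is one, either because $(\beta',p')=(\beta,p)$ or by consistency on $X$.

A regression label is unchanged because labels are zero outside layer 1, and $\alpha$ vanishes on the blocks of $X$ in layer 1. The same applies to the entries $1-y_i$ of the classification data. Its remaining inputs are constant on orbits of shifts.

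Suppose next that $g$ is not an input gate. The gates $g$ and $\alpha g$ have the same operation, so it suffices to show that they receive the same multiset. This is clear if $g$ has no incoming wires, so assume that it has some, and hence $t\ge1$.

Let $\mathcal G$ be the group of shifts that vanish on $X$. It fixes $g$, so it permutes the predecessors of $g$ and preserves their tags. Split the predecessors into $\mathcal G$-orbits. As $O$ ranges over these orbits, the sets $\alpha O$ partition the predecessors of $\alpha g$, and $\alpha O$ has the same tag as $O$.

Fix an orbit $O$. Let $Y$ be a closed support of one of its gates, and hence of all of them. By Lemma 5, some $(Y,1+(t-1)\Delta)$-admissible shift $\alpha'$ agrees with $\alpha$ on $X$. Then $\alpha'-\alpha\in\mathcal G$, so $\alpha'O=\alpha O$.

By induction, $g'\mapsto\alpha'g'$ is a value-preserving bijection from $O$ to $\alpha O$. Taking all orbits together shows that the two multisets agree.

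*Step 3: paired outputs are equal.* Let $e$ leave a block $\beta$ in layer $H$. The set $\{\beta\}$ supports the output gate $o_{(e,0)}$. By Lemma 4, it lies in a closed set $X$ with $|X|\le7$.

Let $\alpha$ be the constant function $1$ on the connected component of $\beta$ in the graph induced on $X$, and zero elsewhere. This shift is consistent on $X$. The component lies in layers at least $H-6=T\Delta+2$, so $\alpha$ is $(X,1+T\Delta)$-admissible.

The shift maps $o_{(e,0)}$ to $o_{(e,1)}$. By Step 2, $\hat x_{e,0}=\hat x_{e,1}$. Thus $w_e=0$ for every edge of level $H$, and $a_H=0$. ∎

### Proofs of Theorems 1 and 2

Choose $B$ with $64H\le\sqrt B<128H$, so that $d=\Theta(kH^3B^4)=\Theta(kH^{11})$. Let $b=1/(64\mu H)$ for Theorem 1, and $b=1$ for Theorem 2. In both cases,

$$0<b\le1,\qquad\mu b\le\frac1{64H},\qquad\nu\sqrt N\le\frac1{64H},\qquad\nu+\mu\le\frac{11}{128}.$$

Let $h(a)=\lambda\,h_{|\cdot|}(b,a)+h_r(a)$, where $\lambda=1$ for the absolute loss and $\lambda=1/4$ for the hinge loss. By Lemmas 2 and 3, there is a constant $C$ such that $P\ge C+h(a(x))$ everywhere. Equality holds at lifts, with $x_0=1$ for the hinge loss. Hence $P^*=C+\inf h$.

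Let $\hat a$ be the vector of level means of the output. By Lemma 6, $\hat a_H=0$, so the triangle inequality gives

$$h(\hat a)\ge\frac{\lambda b}{2H}\ge\frac b{8H}.$$

On the other hand,

$$h(b,\dots,b)\le\frac b{\sqrt B}+\nu\sqrt N\,b+\mu b^2\le\frac{3b}{64H}.$$

Therefore $P(\hat x)-P^*\ge b/(16H)$, which gives both error bounds.

It remains to bound the norm of a minimizer. Clipping to $[-b,b]$ is an odd, 1-Lipschitz map that fixes $a_0=b$. So it increases none of the quantities $|a_{t-1}\pm a_t|$ and $|a_t|$. Thus $h$ has a minimizer in $[-b,b]^H$. Its lift has squared norm at most $2b^2$, or $2b^2+1$ once $x_0=1$ is included. For $b=1$, the norm is less than $2$. ∎

### Proof of Theorem 3

Use the regression data, and let $\ell$ be the Huber loss with $\gamma=1$. Then $0\le\ell(s)\le|s|$. Put $h(a)=h_\ell(b,a)+h_r(a)$. By Lemmas 2 and 6, $P^*=\inf h$, and $P(\hat x)\ge h(\hat a)$ for some $\hat a$ with $\hat a_H=0$.

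*Part 1.* Let $\theta\in(0,1)$ solve $(1-\theta)^2=4\mu\theta$. Equivalently, $\sinh(\frac12\ln\frac1\theta)=\sqrt\mu$, and so $\theta\ge\exp(-2/\sqrt\kappa)$. Let $b=1/(1-\theta)$, and take the least allowed $B$ with $\sqrt B\ge4H\theta^{-2H}$. Define

$$F(a)=\sum_{t=1}^H\Big[\tfrac12\ell(a_{t-1}-a_t)+\mu a_t^2\Big],\qquad a_t^*=b\theta^t.$$

Then $h\ge F/H$ everywhere, and $h(a^*)\le F(a^*)/H+b/\sqrt B$.

The increments $a^*_{t-1}-a^*_t=\theta^{t-1}$ lie in the range where $\ell'(s)=s$. Also $2\mu b\theta=(1-\theta)/2$. So for $t<H$,

$$\partial_tF(a^*)=-\tfrac12\theta^{t-1}+\tfrac12\theta^t+2\mu b\theta^t=0.$$

For $t=H$ the middle term is absent, and $\partial_HF(a^*)=-\frac12\theta^H$. By convexity, $F(\hat a)\ge F(a^*)+\frac b2\theta^{2H}$. Hence

$$P(\hat x)-P^*\ge\frac{b\,\theta^{2H}}{2H}-\frac b{\sqrt B}\ge\frac{b\,\theta^{2H}}{4H}.$$

Since $P(0)-P^*\le P(0)=h(0)\le b/H$, the claim follows.

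*Part 2.* Let $b=1$, and take the least allowed $B$ with $\sqrt B\ge8H^2$. By Jensen's inequality,

$$h(\hat a)\ge\tfrac12\ell(1/H)=\frac1{4H^2},\qquad\text{whereas}\qquad h(1,\dots,1)\le\frac1{\sqrt B}\le\frac1{8H^2}.$$

The bound on the norm of a minimizer follows by clipping, as before. ∎

### Proof of Corollary 1

For part 1, take $k=3c+1$, so that $H=O(T)$. As $T\le d$ and $n\le4d$, the size is at most $(4d^3)^c$. This is less than $\binom dk$ for large $T$.

For part 2, take $k=\lceil T^{12/\eta}\rceil$, so that $H=O(T\log T)$. For large $T$, we have $d\le kT^{12}\le k^{1+\eta}$. Hence $2^{d^{1-\eta}}\le2^k<\binom dk$.

In both cases, apply Theorems 1 and 2. ∎

### Proofs of Propositions 1 and 2

*Proposition 1.* An APG iteration consists of one product with $Z$, one with $Z^T$, and a constant number of entrywise operations. A matrix product uses one gate per scalar product and one per sum. These gates are named by tuples of indices, on which the group acts. This proves part 1.

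For part 2, let $K$ be $s\times s$. Compute $K^0,\dots,K^s$ in $O(\log s)$ rounds of matrix products. Their traces determine the eigenvalues of $K$. From the traces, a single gate computes a polynomial of degree less than $s$ that agrees with $\phi$ on the eigenvalues. One more gate per entry combines the powers with the coefficients of this polynomial. ∎

*Proposition 2.* Make one copy of the algorithm for each outcome of the draws. The copies share the data inputs, and their indicator inputs are replaced by constants. Add $d$ gates that average the outputs of the copies. The group acts on outcomes and gates together, so the new algorithm is symmetric. By convexity of $P$, the error of the average is at most the expected error. ∎
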